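\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\def\RR{\mathbb R}
\def\SS{\mathbb S}
\def\EE{\mathbb E}
\def\PP{\mathbb P}
\def\mL{\mathcal L}
\def\mE{\mathcal E}
\def\bb{\mathfrak b}
\def\TV{\mathrm{TV}}
\def\BL{\mathrm{BL}}
\def\HS{\mathrm{HS}}

\title{Separation-Free Stability and Minimax Recovery\\ of the Hidden Neurons of Shallow ReLU$^k$ Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately the values of a shallow ReLU$^k$ network determine its hidden neurons, with no assumption on their separation, linear independence, or signs. A network $f_\mu$ with $n$ neurons is encoded by an atomic measure $\mu$ on the sphere, and errors in the neurons are measured in a Wasserstein-type seminorm $\|\cdot\|_W$.

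For bias-free neurons and Gaussian inputs in dimension $d$, we prove
\begin{equation*}
\|\mu\|_W\leq C_k\sqrt{\min\{d,\log(en)\}}\;n^{\frac1{2k+1}}\,\|\mu\|_{\TV}^{\frac{2k-1}{2k+1}}\,\|f_\mu\|_{\mL^2}^{\frac2{2k+1}},
\end{equation*}
and we show that the dependence on $n$ and $d$ is optimal, including the logarithm. We then determine the minimax error of recovering the neurons from noisy samples, up to a factor that is polylogarithmic in the width alone. For ReLU networks with $d\geq\log n$, accuracy $\varepsilon$ takes $n^2d\,\varepsilon^{-3}\log(1/\varepsilon)$ samples up to such a factor. For smooth activations, by contrast, the exponent of $1/\varepsilon$ is at least $4n-2$.

For networks with biases on a bounded domain, the stability estimate holds with the same H\"older exponent, but the optimal exponent of the width increases by exactly one. The proofs represent a smoothed atomic measure as the diagonal of a low-rank operator.
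\end{abstract}

\section{Introduction}\label{sec:intro}

A trained network can be judged by its predictions or by its parameters. The second criterion matters when one asks whether a student has found the features of its teacher, or whether two networks with similar outputs have similar neurons. Passing from predictions to parameters requires a quantitative inverse of the map that sends weights to functions.

We consider this problem for shallow networks with the activations $\sigma_k(t)=\max\{t,0\}^k$, $k=1,2,\ldots$. By homogeneity, a bias-free network of width $n$ can be written as
\begin{equation}\label{eq:net}
f_\mu(x)=\sum_{j=1}^na_j\sigma_k(\theta_j\cdot x),\qquad \mu=\sum_{j=1}^na_j\delta_{\theta_j},\qquad \theta_j\in\SS^{d-1},\quad a_j\in\RR.
\end{equation}
The measure $\mu$ is unchanged when neurons are permuted, rescaled, or duplicated. One further ambiguity comes from the identity
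\begin{equation}\label{eq:flip}
\sigma_k(t)+(-1)^k\sigma_k(-t)=t^k.
\end{equation}
Replacing $(a,\theta)$ by $((-1)^{k+1}a,-\theta)$ changes the network by a polynomial, and several such changes can cancel. Orientations therefore cannot be recovered in general, and we measure errors by
\begin{equation}\label{eq:W}
\|\mu\|_W:=\sup\Big\{\int\psi\,d\mu:\ |\psi|\leq1,\ \operatorname{Lip}(\psi)\leq1,\ \psi(-\theta)=(-1)^{k+1}\psi(\theta)\Big\}.
\end{equation}
For $k=1$ and probability measures $\mu,\mu'$, the quantity $\|\mu-\mu'\|_W$ is the $1$-Wasserstein distance between the two weighted families of hyperplanes.

Known guarantees for recovering neurons assume that they are separated, or that they or their tensor powers are well conditioned \cite{zhong2017,ge2018,awasthi2021,zhou2021}. Work that avoids such conditions recovers the function rather than the neurons \cite{dkkz2020,chen2023,dk2024}. Three questions remain for general networks:
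\begin{enumerate}
\item Does a small $\mL^2$ distance between two networks force their neurons to match, and what is the best modulus of continuity in terms of width and dimension?
\item How many noisy samples are needed to recover the neurons?
\item How does the stability change when the network has biases and is observed on a bounded domain?
\end{enumerate}

The difficulty is cancellation. Neurons can form clusters at many scales, with signs that annihilate many moments. In finite mixture models, this makes the exponent of the optimal rate inversely proportional to the number of components \cite{heinrich2018,wu2020}. The singularity of $\sigma_k$ makes high frequencies of $\mu$ visible, but the usual passage from an $\mL^2$ bound to a transport bound loses a volume factor that is exponential in $d$.

In this paper, we replace that volume factor by the rank of an operator, which is at most the number of atoms. Write
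\begin{equation*}
L_{n,d}:=\sqrt{\min\{d,\log(en)\}},
\end{equation*}
and let $\gamma$ be the standard Gaussian measure on $\RR^d$. We obtain the following results.

\begin{enumerate}
\item \textbf{Smoothing estimates for atomic measures.} We bound the $\mL^1$ norm of a Gaussian smoothing of an $n$-atomic signed measure by $\sqrt n$ times its Gaussian kernel norm, in every dimension. A second estimate bounds the same $\mL^1$ norm using frequencies near the nonzero multiples of any one vector.

\item \textbf{Sharp inverse stability.} Every measure with at most $n$ atoms and total variation at most one satisfies
\begin{equation}\label{eq:intro-stab}
\|\mu\|_W\lesssim L_{n,d}\,\big(n\|f_\mu\|_{\mL^2(\gamma)}^2\big)^{\frac1{2k+1}}.
\end{equation}
For all $d\geq2$ and $n\geq k+2$, this bound is attained up to a constant depending only on $k$.

\item \textbf{Minimax recovery.} For $m$ noisy samples, with $m$ above an explicit threshold, the minimax error in $\|\cdot\|_W$ has order
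\begin{equation}\label{eq:intro-rate}
\Big(\frac{n^2d}{m}\log\frac{m}{n^2d}\Big)^{\frac1{2k+1}},
\end{equation}
up to a power of $\log n$. The upper and lower bounds agree up to constants if either $n$ or $d$ is fixed.

\item \textbf{Biases on bounded domains.} On a bounded domain $\Omega$ of dimension $d\geq2$, for neurons whose hyperplanes meet a fixed compact subset, we prove
\begin{equation}\label{eq:intro-domain}
\|\mu\|_W\lesssim n^{1+\varepsilon}\big(n\|f_\mu\|_{\mL^2(\Omega)}^2\big)^{\frac1{2k+1}},\qquad \|\mu\|_\TV\leq1,
\end{equation}
for every $\varepsilon>0$. The factor $n^{1+\varepsilon}$ cannot be replaced by $n^{1-\varepsilon}$.
\end{enumerate}

Earlier work is discussed in Section~\ref{sec:related}. Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:main} states the theorems. The smoothing estimates are established in Section~\ref{sec:smooth} and applied to networks in Section~\ref{sec:proofs}.

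\section{Related work}\label{sec:related}

We group earlier results by the quantity they control and indicate the conditions they place on the neurons.

\subsection{Inverse stability and student--teacher matching}

The map from weights to functions is not inverse stable in the uniform norm \cite{petersen2021}. For shallow ReLU networks, \cite{elbrachter2019} restores stability by measuring functions in $W^{1,\infty}$ and restricting the parameter set. We keep the $\mL^2$ norm, which can be estimated from noisy data, and compare parameters by transport.

The closest result for Gaussian inputs is due to Zhou, Ge, and Jin \cite{zhou2021}, who ask whether a small loss forces student neurons to match teacher neurons. They treat the absolute-value activation with nonnegative output weights. If the teacher has $r$ neurons that are $\Delta$-separated, with norms in $[w_{\min},w_{\max}]$, they find a student neuron within angle
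\begin{equation*}
O\big(r\,w_{\max}w_{\min}^{-5/3}\,\mathrm{loss}^{1/3}\big)
\end{equation*}
of each teacher neuron, once the loss is below a threshold depending on $\Delta$ and the other teacher parameters. They also show that splitting a neuron by an angle $\delta$ can cost a loss of only $\Theta(\delta^3)$. Their bound is independent of the student width. Ours depends on both widths, but allows arbitrary signs and needs neither separation nor a lower bound on the weights. For regularized students and nondegenerate teachers, see also \cite{akiyama2021,zhouge2024}.

On bounded domains, Liu, Mao, and Xu \cite{liu2026} prove
\begin{equation*}
\|a\|_2\lesssim\underline h^{-(k+\frac12)}\|f_\mu\|_{\mL^2(\Omega)}
\end{equation*}
for neurons with antipodal separation $\underline h$ whose hyperplanes meet an interior set. The difference of two similar networks may have arbitrarily small $\underline h$. The estimate \eqref{eq:intro-domain} does not involve this quantity.

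\subsection{Recovery from samples}

Tensor and landscape methods recover the weights efficiently under rank conditions on the weights or their tensor powers, with sample sizes that depend on the corresponding condition numbers \cite{zhong2017,ge2018,bakshi2019,awasthi2021}. Without these conditions, \cite{dkkz2020,chen2023,dk2024} learn ReLU networks in $\mL^2(\gamma)$. To our knowledge, the minimax rate for recovering the neurons of a general network has not been determined before. Our result concerns sample size only, and our estimator is not computationally efficient.

\subsection{Finite mixtures and kernel norms}

Wasserstein distances are the standard loss for mixing measures \cite{nguyen2013}. For Gaussian location mixtures with a fixed number $n$ of components and bounded centers, the minimax rate from $m$ samples is
\begin{equation*}
(d/m)^{\frac14}+m^{-\frac1{4n-2}};
\end{equation*}
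see \cite{heinrich2018,wu2020} for $d=1$ and \cite{doss2023} for general $d$. H\"older bounds for Wasserstein distances in terms of kernel norms are studied in \cite{vayer2023}. In \eqref{eq:intro-stab} and \eqref{eq:intro-rate}, the exponent depends on neither the number of atoms nor the dimension.

\subsection{Rank inequalities and localization}

Several ingredients of our proofs have precedents. Comparing the trace of a low-rank matrix with its Hilbert--Schmidt norm underlies the strengthened Schur product theorem of \cite{vybiral2020,khare2021} and rank bounds for perturbed identity matrices \cite{alon2009}. In particular, \cite{vybiral2020} gives \eqref{eq:rank} with the absolute value of the total mass of $\nu$ on the left. Heat smoothing and dyadic decompositions are standard ways to bound transport distances \cite{bobkov2021,weed2019}. A $\sqrt{\log n}$ loss also occurs in worst-case eigenvalue bounds for ReLU tangent kernels on separated points \cite{song2026}.

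On bounded domains, we multiply the network by a smooth cutoff before taking Fourier transforms, as in \cite{liu2026}. The resulting Lemma~\ref{lem:visible} is an instance of the visibility principle of limited-angle tomography \cite{quinto1993}.

\section{Preliminaries}\label{sec:prelim}

The integer $k\geq1$ is fixed. The notation $A\lesssim B$ means $A\leq CB$ for a constant $C$ depending only on $k$, and $A\eqsim B$ means $A\lesssim B\lesssim A$. In statements about a bounded domain, $C$ may also depend on $d$, the sets $\Omega$ and $U$, and the auxiliary exponents $\varepsilon$ and $M$. It never depends on $n$, $m$, or $\mu$.

\subsection{Atomic measures and transport norms}

All distances are Euclidean, and $\rho_\pm(\theta,\theta'):=\min\{|\theta-\theta'|,|\theta+\theta'|\}$. For a finite signed measure $\nu$, we denote the total variation by $\|\nu\|_\TV$ and set
\begin{equation*}
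\|\nu\|_\BL:=\sup\Big\{\int\psi\,d\nu:\ |\psi|\leq1,\ \operatorname{Lip}(\psi)\leq1\Big\}.
\end{equation*}
For $\mu$ as in \eqref{eq:net}, define
\begin{equation*}
\mu^\sharp:=\frac12\sum_{j=1}^na_j\big(\delta_{\theta_j}+(-1)^{k+1}\delta_{-\theta_j}\big).
\end{equation*}
Symmetrizing the test function shows that $\|\mu\|_W=\|\mu^\sharp\|_\BL\leq\|\mu\|_\TV$.

Suppose that no two atoms of $\mu$ are antipodal, and that the positive and negative parts of $\mu^\sharp$ are supported at distance at least $\delta$ from each other, where $\delta\leq2$. Then
\begin{equation}\label{eq:sep}
\|\mu\|_W\geq\tfrac\delta2\|\mu\|_\TV.
\end{equation}
To see this, test $\mu^\sharp$ against $\frac\delta2-\min\{\delta,\operatorname{dist}(\cdot,\operatorname{supp}\mu^\sharp_+)\}$.

\subsection{Gaussian smoothing and energies}

Throughout, $g$ is a standard Gaussian vector in $\RR^d$, $G_r$ is the density of $rg$, and $\widehat\nu(\xi)=\int e^{-i\xi\cdot z}\,d\nu(z)$. For $\nu=\sum_jc_j\delta_{z_j}$ with real coefficients, $r>0$, and $\omega\in\RR^d$, define
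\begin{equation}\label{eq:energy}
E_r(\nu;\omega):=\EE\Big|\widehat\nu\Big(\omega+\frac g{\sqrt2\,r}\Big)\Big|^2
=\sum_{j,j'}c_jc_{j'}\,e^{-i\omega\cdot(z_j-z_{j'})}e^{-|z_j-z_{j'}|^2/(4r^2)}.
\end{equation}
This quantity is even in $\omega$ and at most $\|\nu\|_\TV^2$. We also write
\begin{equation*}
E_r(\nu):=E_r(\nu;0),\qquad \mE(\nu):=\int_0^1E_r(\nu)\,r^{2k}\,dr.
\end{equation*}

\section{Main results}\label{sec:main}

Our first theorem concerns atomic measures in Euclidean space. It supplies the upper bounds in both network settings.

\begin{theorem}[Smoothing estimates]\label{thm:smooth}
Let $\nu$ be a real measure on $\RR^d$ supported on at most $N$ points, where $N\geq2$. For every $r>0$ and $\omega\in\RR^d$,
\begin{align}
\|\nu*G_r\|_{\mL^1}&\leq\sqrt{N\,E_r(\nu)},\label{eq:rank}\\
\|\nu*G_r\|_{\mL^1}&\leq\sum_{p=1}^N\Big(\frac6p\sum_{1\leq l\leq2N/p}E_r(\nu;l\omega)\Big)^{\frac12}.\label{eq:shift}
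\end{align}
Moreover, for every integer $Q\geq0$,
\begin{equation}\label{eq:chain}
\|\nu\|_\BL\leq4L_{N,d}\Big(\sum_{q=0}^Q2^{-q}\|\nu*G_{2^{-q}}\|_{\mL^1}+2^{-Q}\|\nu\|_\TV\Big).
\end{equation}
\end{theorem}

For Gaussian inputs, the norm of $f_\mu$ controls $\mE(\mu^\sharp)$. Combining this with \eqref{eq:rank} and \eqref{eq:chain} gives the stability estimate.

\begin{theorem}[Sharp inverse stability]\label{thm:stab}
Let $d\geq2$ and $n\geq1$. Every signed measure $\mu$ supported on at most $n$ points of $\SS^{d-1}$ satisfies
\begin{equation}\label{eq:stab}
\|\mu\|_W\lesssim L_{n,d}\;n^{\frac1{2k+1}}\,\|\mu\|_\TV^{\frac{2k-1}{2k+1}}\,\|f_\mu\|_{\mL^2(\gamma)}^{\frac2{2k+1}}.
\end{equation}
Conversely, for every $d\geq2$ and $n\geq k+2$, there is such a measure with $\|\mu\|_W>0$ for which \eqref{eq:stab} holds with $\gtrsim$ in place of $\lesssim$.
\end{theorem}

To compare a student with a teacher, apply \eqref{eq:stab} to the difference of their measures, with $n$ the sum of the two widths.

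We turn to noisy data. Let $\mathcal M_n$ be the set of measures supported on at most $n$ points of $\SS^{d-1}$ with $\|\mu\|_\TV\leq1$. We observe
\begin{equation*}
Y_i=f_\mu(X_i)+Z_i,\qquad X_i\sim\gamma,\quad Z_i\sim\mathcal N(0,1),\qquad i=1,\ldots,m,
\end{equation*}
together with the $X_i$, where all $X_i$ and $Z_i$ are independent. The minimax error is
\begin{equation*}
R(m,n,d):=\inf_{\widetilde\mu}\sup_{\mu\in\mathcal M_n}\EE\|\widetilde\mu-\mu\|_W,
\end{equation*}
where the infimum runs over all estimators with values in the finite signed measures.

\begin{theorem}[Minimax recovery]\label{thm:minimax}
Let $d\geq2$. For $m\geq nd$,
\begin{equation}\label{eq:upper}
R(m,n,d)\lesssim L_{n,d}\Big(\frac{n^2d}m\log\frac{em}{nd}\Big)^{\frac1{2k+1}},
\end{equation}
and this bound is achieved by least squares over a finite subset of $\mathcal M_n$. For $n\geq k+2$ and $m\geq e\,d\,n^{2+\frac{8k+4}{d-1}}$,
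\begin{equation}\label{eq:lower}
R(m,n,d)\gtrsim\Big(\frac{n^2d}m\log\frac m{n^2d}\Big)^{\frac1{2k+1}}.
\end{equation}
\end{theorem}

\begin{remark}[Sample complexity and the remaining gap]
In the range of \eqref{eq:lower}, the ratio of the two bounds is bounded in terms of $n$ and $k$, and also in terms of $d$ and $k$. The rate, including its logarithm, is therefore exact if the width or the dimension is fixed.

If $d\geq\log n$, the condition on $m$ follows from $m\geq C_kn^2d$. For sufficiently small $\varepsilon$, the least sample size $m(\varepsilon)$ with $R\leq\varepsilon$ then satisfies
\begin{equation*}
\frac{n^2d}{\varepsilon^{2k+1}}\log\frac1\varepsilon\ \lesssim\ m(\varepsilon)\ \lesssim\ (\log n)^{k+\frac12}\,\frac{n^2d}{\varepsilon^{2k+1}}\log\frac n\varepsilon.
\end{equation*}
We do not determine the exact power of $\log n$ when $n$ and $d$ both grow.
\end{remark}

\begin{remark}[Smooth activations]
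The singularity of $\sigma_k$ is essential. Suppose that the activation is smooth with polynomially bounded derivatives. Place $2n$ points at spacing $\delta$ on a great circle, and give the $j$th point the weight $2^{2-2n}\binom{2n-1}j$, $0\leq j<2n$. The points of even and odd index define two networks of width $n$. Their transport distance is of order $\delta$, while their difference is a finite difference of order $2n-1$ and has norm $O_n(\delta^{2n-1})$. Le Cam's two-point argument then excludes rates faster than $m^{-\frac1{4n-2}}$, as for mixtures \cite{heinrich2018}.
\end{remark}

Finally, let $\Omega\subset\RR^d$ be bounded and open, and let $U\subset\Omega$ be compact with nonempty interior. In this setting we write $\widetilde x=(x,1)$ and
\begin{equation*}
f_\mu(x)=\sum_{j=1}^na_j\sigma_k(\theta_j\cdot\widetilde x),\qquad
\mathcal A:=\{\theta\in\SS^d:\ \theta\cdot\widetilde x=0\text{ for some }x\in U\}.
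\end{equation*}
Some restriction of this kind is necessary, since a neuron that vanishes on $\Omega$ cannot be recovered.

\begin{theorem}[Inverse stability on bounded domains]\label{thm:domain}
Let $d\geq2$ and $\varepsilon>0$. Every signed measure $\mu$ supported on at most $n$ points of $\mathcal A$ satisfies
\begin{equation}\label{eq:domain}
\|\mu\|_W\lesssim n^{\frac{2k+2}{2k+1}+\varepsilon}\,\|\mu\|_\TV^{\frac{2k-1}{2k+1}}\,\|f_\mu\|_{\mL^2(\Omega)}^{\frac2{2k+1}}.
\end{equation}
The estimate fails if the exponent of $n$ is replaced by any number smaller than $\frac{2k+2}{2k+1}$.
\end{theorem}

\begin{remark}[The additional power of the width]
On a bounded domain, only a cone of frequencies of $\mu$ is stably visible. The estimate \eqref{eq:shift} recovers the missing frequencies from visible ones that are up to about $n$ times larger, which accounts for the additional factor. Unlike the constants in Theorems~\ref{thm:stab} and~\ref{thm:minimax}, the constant in \eqref{eq:domain} depends on $d$.
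\end{remark}

\section{Smoothing estimates for atomic measures}\label{sec:smooth}

We prove the three inequalities of Theorem~\ref{thm:smooth} in order. Write $\nu=\sum_{j=1}^Nc_j\delta_{z_j}$ with distinct $z_j$, allowing zero coefficients.

\subsection{The operator representation and proof of \eqref{eq:rank}}

Let $v_j:=\sqrt{G_r(\cdot-z_j)}$. Completing the square gives $\langle v_j,v_{j'}\rangle_{\mL^2(\RR^d)}=e^{-|z_j-z_{j'}|^2/(8r^2)}$. Let $A(\omega)$ be the integral operator on $\mL^2(\RR^d)$ with kernel
\begin{equation*}
\sum_{j=1}^Nc_je^{-i\omega\cdot z_j}v_j(z)v_j(z').
\end{equation*}
By \eqref{eq:energy},
\begin{equation}\label{eq:HS}
\|A(\omega)\|_\HS^2=\sum_{j,j'}c_jc_{j'}e^{-i\omega\cdot(z_j-z_{j'})}\langle v_j,v_{j'}\rangle^2=E_r(\nu;\omega).
\end{equation}

The operator $A(0)$ is self-adjoint with range in the span of the $v_j$. Its kernel therefore equals $\sum_{p=1}^N\lambda_pu_p(z)u_p(z')$, where the $u_p$ are real, continuous, and orthonormal, and $|\lambda_1|\geq\cdots\geq|\lambda_N|$. Setting $z'=z$ gives $\nu*G_r=\sum_p\lambda_pu_p^2$. Hence
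\begin{equation}\label{eq:trace}
\|\nu*G_r\|_{\mL^1}\leq\sum_{p=1}^N|\lambda_p|.
\end{equation}
Since $\sum_p\lambda_p^2=E_r(\nu)$, the Cauchy--Schwarz inequality proves \eqref{eq:rank}.\qed

\subsection{Shifted frequencies and proof of \eqref{eq:shift}}

Fix $1\leq p\leq N$ and set $J=\lceil2N/p\rceil\leq3N/p$. On $\mL^2(\RR^d)^J$, consider the block operator
\begin{equation*}
\mathbf A:=\big(A((l-l')\omega)\big)_{l,l'=1}^J=\sum_{j=1}^Nc_jV_jV_j^*,\qquad V_j:=\big(e^{-il\omega\cdot z_j}v_j\big)_{l=1}^J.
\end{equation*}
Its rank is at most $N$. Its block diagonal part $\mathbf D$ consists of $J$ copies of $A(0)$, so $\mathbf D$ has at least $Jp\geq2N$ singular values of size at least $|\lambda_p|$.

By the Eckart--Young theorem, $\|\mathbf D-\mathbf A\|_\HS^2$ is at least the sum of the squared singular values of $\mathbf D$ after the $N$ largest. Together with \eqref{eq:HS}, this gives
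\begin{equation*}
N\lambda_p^2\leq\|\mathbf D-\mathbf A\|_\HS^2=\sum_{l\neq l'}E_r(\nu;(l-l')\omega)\leq2J\sum_{l=1}^{J-1}E_r(\nu;l\omega).
\end{equation*}
Now $2J/N\leq6/p$ and $J-1\leq2N/p$. Substitution into \eqref{eq:trace} proves \eqref{eq:shift}.\qed

\subsection{An adapted extension and proof of \eqref{eq:chain}}

A Gaussian step of size $s$ has length about $s\sqrt d$, but only its components along the segments between atoms matter. We therefore use the seminorm
\begin{equation*}
|z|_*:=\max_{j\neq j'}\frac{z\cdot(z_j-z_{j'})}{|z_j-z_{j'}|}.
\end{equation*}
It satisfies $|z|_*\leq|z|$ and $|z_j-z_{j'}|_*=|z_j-z_{j'}|$. Since $|g|_*$ is a maximum of fewer than $N^2$ standard Gaussian variables,
\begin{equation*}
\EE|g|_*\leq\min\{\sqrt d,2\sqrt{\log N}\}\leq2L_{N,d}.
\end{equation*}
Given $\psi$ with $|\psi|\leq1$ and $\operatorname{Lip}(\psi)\leq1$, define
\begin{equation*}
\Psi(z):=\min\Big\{1,\ \min_j\big(\psi(z_j)+|z-z_j|_*\big)\Big\}.
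\end{equation*}
Then $\Psi(z_j)=\psi(z_j)$, $|\Psi|\leq1$, and $|\Psi(z)-\Psi(z')|\leq|z-z'|_*$. Consequently,
\begin{equation}\label{eq:step}
\|\Psi-\Psi*G_s\|_{\mL^\infty}\leq2L_{N,d}\,s,\qquad s>0.
\end{equation}
As $G_{2r}=G_r*G_{\sqrt3r}$, we have the telescoping identity
\begin{equation*}
\int\psi\,d\nu=\int\Psi\,(\nu*G_1)\,dz+\sum_{q=1}^Q\int\big(\Psi-\Psi*G_{\sqrt3\,2^{-q}}\big)(\nu*G_{2^{-q}})\,dz+\int\big(\Psi-\Psi*G_{2^{-Q}}\big)\,d\nu.
\end{equation*}
Bounding the first term with $|\Psi|\leq1$ and the others with \eqref{eq:step} proves \eqref{eq:chain}.\qed

\section{Proofs of the main results}\label{sec:proofs}

Both stability proofs end with the elementary inequality
\begin{equation}\label{eq:balance}
\min\Big\{1,\ \inf_{Q\geq0}\big(D\,2^{Q(k-\frac12)}+2^{-Q}\big)\Big\}\lesssim D^{\frac2{2k+1}},\qquad D\geq0.
\end{equation}
For $0<D<1$, it follows by choosing the integer $Q$ with $2^{-Q}\eqsim D^{\frac2{2k+1}}$. The other cases are immediate.

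\subsection{Proof of Theorem~\ref{thm:stab}}

\begin{lemma}\label{lem:energy}
Every finitely supported measure $\mu$ on $\SS^{d-1}$ satisfies
\begin{equation*}
\mE(\mu^\sharp)\lesssim\|f_\mu\|_{\mL^2(\gamma)}^2\lesssim\mE(\mu).
\end{equation*}
\end{lemma}

\begin{proof}
Set $T_\ell(\mu):=\sum_{j,j'}a_ja_{j'}(\theta_j\cdot\theta_{j'})^\ell=|\sum_ja_j\theta_j^{\otimes\ell}|^2\geq0$. Then $T_\ell(\mu^\sharp)=T_\ell(\mu)$ if $\ell-k$ is odd, and $T_\ell(\mu^\sharp)=0$ otherwise. Expanding $\sigma_k=\sum_\ell s_\ell\,\mathrm{He}_\ell/\sqrt{\ell!}$ in Hermite polynomials gives
\begin{equation*}
\|f_\mu\|_{\mL^2(\gamma)}^2=\sum_{\ell\geq0}s_\ell^2\,T_\ell(\mu).
\end{equation*}
By Gaussian integration by parts, $\sqrt{\ell!}\,s_\ell$ is the Gaussian mean of $\sigma_k^{(\ell)}$ for $\ell\leq k$, and is thus positive. Since $\sigma_k^{(k+1)}=k!\,\delta_0$, the same argument gives
\begin{equation*}
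s_\ell=\frac{k!\,\mathrm{He}_{\ell-k-1}(0)}{\sqrt{2\pi\,\ell!}},\qquad\ell\geq k+1.
\end{equation*}
The Hermite polynomials of odd degree vanish at zero, and $\mathrm{He}_{2j}(0)^2/(2j)!=4^{-j}\binom{2j}j\eqsim(j+1)^{-\frac12}$. Hence $s_\ell^2\lesssim(\ell+1)^{-k-\frac32}$ for all $\ell$, with a matching lower bound when $\ell-k$ is odd.

On the sphere, the substitution $t=1/(2r^2)$ turns $e^{-|\theta-\theta'|^2/(4r^2)}$ into $e^{-t}e^{t\theta\cdot\theta'}$. Therefore
\begin{equation*}
\mE(\mu)=\sum_{\ell\geq0}b_\ell\,T_\ell(\mu),\qquad b_\ell:=\int_{1/2}^\infty(2t)^{-k-\frac32}\,\frac{e^{-t}t^\ell}{\ell!}\,dt.
\end{equation*}
Each $b_\ell$ is positive, and $b_\ell\sim2^{-k-\frac32}\Gamma(\ell-k-\frac12)/\ell!$ as $\ell\to\infty$. Thus $b_\ell\eqsim(\ell+1)^{-k-\frac32}$, and both inequalities follow term by term.
\end{proof}

\subsubsection{Upper bound}

By homogeneity, assume $\|\mu\|_\TV=1$. The measure $\nu=\mu^\sharp$ has at most $2n$ atoms and total variation at most one. By the semigroup property and Young's inequality, $\|\nu*G_r\|_{\mL^1}$ is nonincreasing in $r$. For $0<r\leq1$, \eqref{eq:rank} and Lemma~\ref{lem:energy} then give
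\begin{equation*}
\frac{r^{2k+1}}{2k+1}\|\nu*G_r\|_{\mL^1}^2\leq\int_0^r\|\nu*G_s\|_{\mL^1}^2\,s^{2k}\,ds\leq2n\,\mE(\nu)\lesssim D^2,\qquad D:=\sqrt n\,\|f_\mu\|_{\mL^2(\gamma)}.
\end{equation*}
We insert this in \eqref{eq:chain}. Since $k>\frac12$, the sum is dominated by its last term, so
\begin{equation*}
\|\mu\|_W=\|\nu\|_\BL\lesssim L_{n,d}\big(D\,2^{Q(k-\frac12)}+2^{-Q}\big),\qquad Q\geq0.
\end{equation*}
We also have $\|\mu\|_W\leq1$. Hence \eqref{eq:balance} proves \eqref{eq:stab}.\qed

\subsubsection{Lower bound}

Let $c_1:=1/(2k+2)$ and $0<\delta\leq\frac13$. A \emph{$\delta$-block centered at $\theta_0$} is a finitely supported measure on $\SS^{d-1}$ of total variation one, whose atoms lie within $\delta$ of $\theta_0$ and at least $c_1\delta$ from each other.

Suppose that $\mu$ is a linear combination of $\delta$-blocks whose centers are $3\delta$-separated in $\rho_\pm$. Then all atoms of $\mu$ are $c_1\delta$-separated in $\rho_\pm$, and \eqref{eq:sep} yields
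\begin{equation}\label{eq:blocks}
\|\mu\|_W\geq\tfrac12c_1\delta\,\|\mu\|_\TV.
\end{equation}

\begin{lemma}\label{lem:blocks}
Let $\theta_0\in\SS^{d-1}$ and $0<\delta\leq\frac13$.
\begin{enumerate}
\item[(i)] There is a $\delta$-block $\bb$ centered at $\theta_0$ with $k+2$ atoms and $\|f_\bb\|_{\mL^2(\gamma)}^2\lesssim\delta^{2k+1}$.
\item[(ii)] For every integer $p$ with $10(k+1)\leq p\leq d-1$, there is a $\delta$-block $\bb$ centered at $\theta_0$ with at most $2^p$ atoms and $\|f_\bb\|_{\mL^2(\gamma)}^2\lesssim2^{-p}(\delta/\sqrt p)^{2k+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:energy}, it suffices to bound $\mE(\bb)$.

(i) Let $\theta(t)$ be a unit-speed great circle with $\theta(0)=\theta_0$, let $\Pi$ be the projection onto its plane, and set
\begin{equation*}
\bb:=2^{-k-1}\sum_{j=0}^{k+1}(-1)^j\binom{k+1}j\delta_{\theta(j\delta/(k+1))}.
\end{equation*}
This is a $\delta$-block. Its Fourier transform is a finite difference of order $k+1$ of $t\mapsto e^{-i\xi\cdot\theta(t)}$, so $|\widehat\bb(\xi)|\lesssim\delta^{k+1}(1+|\Pi\xi|)^{k+1}$. As $\Pi g$ is a two-dimensional Gaussian vector, $E_r(\bb)\lesssim\min\{1,(\delta/r)^{2k+2}\}$ for $r\leq1$. Integration gives $\mE(\bb)\lesssim\delta^{2k+1}$.

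(ii) Set $s=2^p$. By a volume argument, the unit ball of $\RR^p$ contains $s$ points $u_j$ at mutual distances at least $\frac12$. Identify $\RR^p$ with a subspace of $\theta_0^\perp$, and let
\begin{equation*}
\theta_j:=\tfrac\delta2u_j+\sqrt{1-\tfrac{\delta^2}4|u_j|^2}\;\theta_0.
\end{equation*}
These points lie within $\delta$ of $\theta_0$, and their mutual distances are at least $\delta/4\geq c_1\delta$. Put
\begin{equation*}
M:=\lfloor p/10\rfloor,\qquad r_0:=\frac{2^{13}\delta}{\sqrt p},\qquad B_{jj'}:=\int_0^{r_0}e^{-|\theta_j-\theta_{j'}|^2/(4r^2)}\,r^{2k}\,dr.
\end{equation*}
Then $M\geq\max\{k+1,p/20\}$, and $B$ is positive semidefinite with trace at most $s\,r_0^{2k+1}$.

Let $V\subset\RR^s$ consist of the vectors $a$ that are orthogonal to the $s/4$ leading eigenvectors of $B$ and satisfy $\sum_ja_jP(\theta_j)=0$ for all polynomials $P$ of degree less than $M$. The $\theta_j$ lie in a space of dimension $p+1$, so the number of independent polynomial conditions is at most
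\begin{equation*}
\binom{p+M}{M-1}\leq\binom{p+M}M\leq10^M(1.1)^{p+M}\leq(3/2)^p\leq s/4.
\end{equation*}
Hence $\dim V\geq s/2$. An extreme point of $V\cap[-1,1]^s$ has at least $\dim V$ coordinates equal to $\pm1$. After normalization, we obtain $a\in V$ with $\|a\|_1=1$ and $\|a\|_2^2\leq\|a\|_\infty\leq2/s$. Let $\bb:=\sum_ja_j\delta_{\theta_j}$.

The eigenvalues of $B$ after the first $s/4$ are at most $4r_0^{2k+1}$. Thus
\begin{equation*}
\int_0^{r_0}E_r(\bb)\,r^{2k}\,dr=a^\top Ba\leq8s^{-1}r_0^{2k+1}.
\end{equation*}
For larger $r$, the vanishing moments and Taylor's formula give $|\widehat\bb(\xi)|\leq\sum_j|a_j|\,|\xi\cdot(\theta_j-\theta_0)|^M/M!$. By Jensen's inequality and $(2M-1)!!\leq2^MM!$,
\begin{equation*}
E_r(\bb)\leq\Big(\frac{\delta^2}{2r^2}\Big)^M\frac{(2M-1)!!}{(M!)^2}\leq\Big(\frac{e\delta^2}{Mr^2}\Big)^M\leq2^{-20M}\Big(\frac{r_0}r\Big)^{2M}\leq s^{-1}\Big(\frac{r_0}r\Big)^{2M}.
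\end{equation*}
Since $M\geq k+1$, the range $r\geq r_0$ contributes at most $s^{-1}r_0^{2k+1}$. Therefore $\mE(\bb)\leq9s^{-1}r_0^{2k+1}$.
\end{proof}

To prove the converse in Theorem~\ref{thm:stab}, take $p=\min\{d-1,\lfloor\log_2n\rfloor\}\eqsim L_{n,d}^2$. If $p\geq10(k+1)$, use the blocks in (ii) and set $s=2^p$. Otherwise, use the blocks in (i) and set $s=k+2$. In both cases $s\leq n$ and $\|f_\bb\|_{\mL^2(\gamma)}^2\lesssim s^{-1}(\delta/L_{n,d})^{2k+1}$.

Let $K=\lfloor n/s\rfloor$, so that $Ks\geq n/2$. For sufficiently small $\delta$, choose blocks $\bb_1,\ldots,\bb_K$ whose centers are $3\delta$-separated in $\rho_\pm$. Averaging over independent signs shows that some $\mu=K^{-1}\sum_i\pm\bb_i$ satisfies
\begin{equation*}
\|f_\mu\|_{\mL^2(\gamma)}^2\leq K^{-2}\sum_{i=1}^K\|f_{\bb_i}\|_{\mL^2(\gamma)}^2\lesssim n^{-1}(\delta/L_{n,d})^{2k+1}.
\end{equation*}
Since $\|\mu\|_\TV=1$, the right side of \eqref{eq:stab} is $\lesssim\delta$. The left side is $\gtrsim\delta$ by \eqref{eq:blocks}.\qed

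\subsection{Proof of Theorem~\ref{thm:minimax}}

\subsubsection{Upper bound}

Likelihood methods control a truncated squared error. Although the networks are unbounded, the next lemma shows that this truncation costs only a constant.

\begin{lemma}\label{lem:trunc}
If $h=f_\nu$ with $\nu=\sum_ja_j\delta_{\theta_j}$ and $\sum_j|a_j|\leq2$, then $\int h^2\,d\gamma\lesssim\int\min\{h^2,1\}\,d\gamma$.
\end{lemma}

\begin{proof}
Fix distinct angles $t_0,\ldots,t_k\in[\pi/3,5\pi/12]$. The $k$th powers of $k+1$ pairwise nonproportional linear forms span the binary forms of degree $k$. Hence there are constants $\beta_i$ with
\begin{equation*}
u^k=\sum_{i=0}^k\beta_i(u\cos t_i+v\sin t_i)^k,\qquad u,v\in\RR.
\end{equation*}
If $|u|>4|v|$, every $u\cos t_i+v\sin t_i$ has the sign of $u$, and the identity also holds with $\sigma_k$ in place of the $k$th power. If $|u|\leq4|v|$, all terms are $O(|v|^k)$.

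Let $X,X'\sim\gamma$ be independent, and set $X^{(i)}=X\cos t_i+X'\sin t_i$. It follows that
\begin{equation*}
\Big|h(X)-\sum_i\beta_ih(X^{(i)})\Big|\leq\Xi:=C\sum_j|a_j|\,|\theta_j\cdot X'|^k.
\end{equation*}
The variable $\Xi$ is independent of $X$. By Markov's inequality, $\PP(\Xi\leq C')\geq\frac12$ for some $C'\geq1$ depending only on $k$.

Put $T=C'+\sum_i|\beta_i|$, $A=\{|h|>T\}$, and $B=\{|h|>1\}$. If $X\in A$ and $\Xi\leq C'$, then $X^{(i)}\in B$ for some $i$. Gaussian hypercontractivity \cite[Chapter~11]{odonnell2014} states that $\EE[F(X)F'(X^{(i)})]\leq\|F\|_{1+\varrho}\|F'\|_{1+\varrho}$, where $\varrho=\cos t_i\in(0,\frac12]$. Hence
\begin{equation*}
\tfrac12\gamma(A)\leq\sum_{i=0}^k\PP(X\in A,\ X^{(i)}\in B)\leq(k+1)\big(\gamma(A)\gamma(B)\big)^{\frac23},
\end{equation*}
and so $\gamma(A)\lesssim\gamma(B)^2$. Since $\|h\|_{\mL^4(\gamma)}\lesssim1$,
\begin{equation*}
\int_Ah^2\,d\gamma\lesssim\gamma(A)^{\frac12}\lesssim\gamma(B)\leq\int\min\{h^2,1\}\,d\gamma.
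\end{equation*}
Outside $A$, we have $h^2\leq T^2\min\{h^2,1\}$.
\end{proof}

Let $\delta=\sqrt{nd/m}\leq1$. Form a finite set $\mathcal N\subset\mathcal M_n$ by taking each $\theta_j$ from a $\delta$-net of the sphere, and the vector $a$ from a $\delta$-net of the unit $\ell^1$ ball in the $\ell^1$ norm. The nets can be chosen so that $\log\#\mathcal N\leq n(d+1)\log(3/\delta)$. The map $\theta\mapsto\sigma_k(\theta\cdot x)$ is bounded and Lipschitz from the sphere into $\mL^2(\gamma)$, with constants depending only on $k$. Thus each $\mu\in\mathcal M_n$ has a $\nu_0\in\mathcal N$ with $\|f_{\nu_0}-f_\mu\|_{\mL^2(\gamma)}\lesssim\delta$.

Let $\widetilde\mu$ minimize $\sum_i(Y_i-f_\nu(X_i))^2$ over $\nu\in\mathcal N$. We use the standard affinity argument \cite{barron1991,li2000}. Denote by $\ell(\nu)$ the log-likelihood ratio of $\nu$ against $\mu$ for the whole sample. Then
\begin{equation*}
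\EE e^{\ell(\nu)/2}=\mathrm{Aff}(\nu)^m,\qquad\mathrm{Aff}(\nu):=\int e^{-(f_\nu-f_\mu)^2/8}\,d\gamma.
\end{equation*}
By Jensen's inequality,
\begin{equation*}
\EE\big[\tfrac12\ell(\widetilde\mu)-m\log\mathrm{Aff}(\widetilde\mu)\big]\leq\log\EE\sum_{\nu\in\mathcal N}e^{\ell(\nu)/2}\mathrm{Aff}(\nu)^{-m}=\log\#\mathcal N.
\end{equation*}
Since $\widetilde\mu$ maximizes the likelihood, $\EE\ell(\widetilde\mu)\geq\EE\ell(\nu_0)=-\frac m2\|f_{\nu_0}-f_\mu\|_{\mL^2(\gamma)}^2$. Moreover, Lemma~\ref{lem:trunc} gives $-\log\mathrm{Aff}(\nu)\geq1-\mathrm{Aff}(\nu)\gtrsim\|f_\nu-f_\mu\|_{\mL^2(\gamma)}^2$. Hence
\begin{equation*}
\EE\|f_{\widetilde\mu}-f_\mu\|_{\mL^2(\gamma)}^2\lesssim\delta^2+\frac{\log\#\mathcal N}m\lesssim\frac{nd}m\log\frac{em}{nd}.
\end{equation*}
The measure $\widetilde\mu-\mu$ has at most $2n$ atoms and total variation at most two. Theorem~\ref{thm:stab} and Jensen's inequality now prove \eqref{eq:upper}.\qed

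\subsubsection{Lower bound}

We hide about $n$ blocks at unknown locations. Set
\begin{equation*}
u:=\frac m{n^2d},\qquad\delta:=c\Big(\frac{\log u}u\Big)^{\frac1{2k+1}},\qquad K:=\Big\lfloor\frac n{k+2}\Big\rfloor\eqsim n,
\end{equation*}
where $c\leq2^{-12}/3$ will depend only on $k$. Since $\log u\leq\sqrt u$, the assumption on $m$ gives
\begin{equation*}
H:=(3\delta)^{-\frac{d-1}2}\geq64\,u^{\frac{d-1}{8k+4}}\geq64n.
\end{equation*}
A spherical cap of Euclidean radius $t\leq1$ has normalized measure at most $t^{d-1}$, by the monotonicity of surface area for convex bodies. A maximal $3\delta$-separated set for $\rho_\pm$ therefore has at least $H^2/2$ points. From it, select $K$ disjoint groups of $S:=\lceil H\rceil$ points each. Note that $S\geq64$ and $\log S\gtrsim d\log u$.

Center a block $\bb_{i,s}$ from Lemma~\ref{lem:blocks}(i) at the $s$th point of the $i$th group. For signs $\epsilon_{i,s}$ and $v\in\{1,\ldots,S\}^K$, define
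\begin{equation*}
\mu_v:=\frac1K\sum_{i=1}^K\epsilon_{i,v_i}\bb_{i,v_i}\in\mathcal M_n.
\end{equation*}
Let $V$ be uniform on $\{1,\ldots,S\}^K$. By averaging over the signs, we may fix them so that $\EE\|f_{\mu_V}\|_{\mL^2(\gamma)}^2\lesssim\delta^{2k+1}/K$.

Let $\mathcal D$ be the sample generated by $\mu_V$. The mutual information $I(V;\mathcal D)$ is at most the average Kullback--Leibler divergence from the sample generated by the zero network. As the coordinates of $V$ are independent,
\begin{equation*}
\frac1K\sum_{i=1}^KI(V_i;\mathcal D)\leq\frac{I(V;\mathcal D)}K\leq\frac m{2K}\,\EE\|f_{\mu_V}\|_{\mL^2(\gamma)}^2\lesssim\frac{m\,\delta^{2k+1}}{n^2}=c^{2k+1}d\log u.
\end{equation*}
For sufficiently small $c$, the left side is at most $\frac14\log S$. Fano's inequality, applied to each coordinate, shows that every estimator $\widetilde V$ satisfies
\begin{equation*}
\frac1K\sum_{i=1}^K\PP(\widetilde V_i\neq V_i)\geq1-\frac14-\frac{\log2}{\log S}\geq\frac12.
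\end{equation*}
Given an estimator $\widetilde\mu$, let $\widetilde V$ minimize $\|\widetilde\mu-\mu_v\|_W$ over $v$. By the triangle inequality and \eqref{eq:blocks},
\begin{equation*}
2\|\widetilde\mu-\mu_V\|_W\geq\|\mu_{\widetilde V}-\mu_V\|_W\geq\frac{c_1\delta}K\,\#\{i:\widetilde V_i\neq V_i\}.
\end{equation*}
Taking expectations gives $R(m,n,d)\geq c_1\delta/4$, which is \eqref{eq:lower}.\qed

\subsection{Proof of Theorem~\ref{thm:domain}}

\subsubsection{Upper bound}

We may assume that $n\geq2$ and $\|\mu\|_\TV=1$, with distinct $\theta_j$.

\paragraph{Local coordinates.}
Fix $\theta_0\in\mathcal A$ and a point of $U$ on its hyperplane. Choose affine coordinates $(y,s)\in\RR^{d-1}\times\RR$ centered at this point, in which the hyperplane is $\{s=0\}$ and $\Omega$ contains the cylinder $\{|y|\leq1,\ |s|\leq4\}$. Let $\alpha(\theta)$ be the coefficient of $s$ in $\theta\cdot\widetilde x$, and write $\widetilde y=(y,1)\in\RR^d$. When $\alpha(\theta)\neq0$, we define $z(\theta)\in\RR^d$ by
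\begin{equation*}
\theta\cdot\widetilde x=\alpha(\theta)\big(s-z(\theta)\cdot\widetilde y\big).
\end{equation*}
The map $z$ is even, vanishes at $\theta_0$, and is a diffeomorphism from the open hemisphere $\{\alpha>0\}$ onto $\RR^d$. Denote its inverse by $\theta(z)$, and set
\begin{equation*}
\nu:=\sum_{j:\,\alpha(\theta_j)\neq0}a_j\operatorname{sgn}(\alpha(\theta_j))^{k+1}|\alpha(\theta_j)|^k\,\delta_{z(\theta_j)}.
\end{equation*}
Then $\|\nu\|_\TV\lesssim1$. Let $\nu_y$ be the image of $\nu$ under $z\mapsto z\cdot\widetilde y$. Neurons with $\alpha=0$ do not depend on $s$, so \eqref{eq:flip} gives
\begin{equation}\label{eq:slice}
\partial_s^{k+1}f_\mu(y,\cdot)=k!\,\nu_y.
\end{equation}

Fix $\eta\in C_c^\infty(\{|z|<1\})$ with $0\leq\eta\leq1$ and $\eta=1$ for $|z|\leq\frac12$. Suppose that a test function $\psi$ in \eqref{eq:W} is supported in the symmetric neighborhood $\{\alpha\neq0,\ |z|<\frac12\}$ of $\pm\theta_0$. Its parity implies
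\begin{equation*}
\int\psi\,d\mu=\int\psi(\theta(z))\,\alpha(\theta(z))^{-k}\,d(\eta\nu)(z)\lesssim\|\eta\nu\|_\BL.
\end{equation*}
Finitely many such neighborhoods cover the compact set $\mathcal A$. Using an even smooth partition of unity, it therefore suffices to bound $\|\eta\nu\|_\BL$.

Let $e_d$ be the last coordinate vector of $\RR^d$, and let $B(\xi,t)$ denote the ball with center $\xi$ and radius $t$.

\begin{lemma}\label{lem:visible}
For all $\lambda\geq1$ and $M>0$,
\begin{equation*}
\lambda^{-d}\int_{B(\lambda e_d,\lambda/4)}|\widehat{\eta\nu}(\xi)|^2\,d\xi\lesssim\lambda^{2k+1}\|f_\mu\|_{\mL^2(\Omega)}^2+\lambda^{-2M}.
\end{equation*}
\end{lemma}

\begin{proof}
Choose $\zeta\in C_c^\infty((0,\infty))$ equal to one on $[\frac12,\frac32]$, and $\chi\in C_c^\infty((-4,4))$ equal to one on $[-3,3]$. We parametrize the half-space $\{\xi_d>0\}$ by $\tau\widetilde y$ with $\tau>0$, so that the volume element is $\tau^{d-1}\,d\tau\,dy$. In these coordinates, $\widehat\nu(\tau\widetilde y)=\widehat{\nu_y}(\tau)$.

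Let $\xi\in B(\lambda e_d,\lambda/4)$. The function $\mathbf 1_{|y|\leq1}\zeta(\tau/\lambda)$ equals one on $B(\xi,\lambda/4)$. Since $\widehat\eta$ decays rapidly and $\widehat\nu$ is bounded, the identity $(2\pi)^d\,\widehat{\eta\nu}=\widehat\eta*\widehat\nu$ gives
\begin{equation}\label{eq:conv}
(2\pi)^d\,\widehat{\eta\nu}(\xi)=\int_{|y|\leq1}\int_0^\infty\widehat\eta(\xi-\tau\widetilde y)\,\zeta(\tau/\lambda)\,\widehat{\nu_y}(\tau)\,\tau^{d-1}\,d\tau\,dy+O(\lambda^{-M}).
\end{equation}

Split $\nu_y=\chi\nu_y+(1-\chi)\nu_y$. A unit atom at a point $s$ with $|s|\geq3$ contributes to the inner integral the amount
\begin{equation*}
\int\eta(z)e^{-i\xi\cdot z}\int_0^\infty\zeta(\tau/\lambda)\,\tau^{d-1}e^{-i\tau(s-z\cdot\widetilde y)}\,d\tau\,dz.
\end{equation*}
The integral in $\tau$ is $\lambda^d$ times a fixed Schwartz function evaluated at $\lambda(s-z\cdot\widetilde y)$, and $|s-z\cdot\widetilde y|\geq3-\sqrt2$. The total contribution of $(1-\chi)\nu_y$ is therefore $O(\lambda^{-M})$.

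The rest of the integral in \eqref{eq:conv} equals $(\widehat\eta*F)(\xi)$, where $F(\tau\widetilde y):=\mathbf 1_{|y|\leq1}\zeta(\tau/\lambda)\widehat{\chi\nu_y}(\tau)$ and $F=0$ outside the half-space. By \eqref{eq:slice} and duality,
\begin{equation*}
\|\chi\nu_y\|_{H^{-k-1}(\RR)}\lesssim\|f_\mu(y,\cdot)\|_{\mL^2(-4,4)}.
\end{equation*}
Young's inequality now yields
\begin{equation*}
\|\widehat\eta*F\|_{\mL^2}^2\lesssim\|F\|_{\mL^2}^2\lesssim\lambda^{d-1}\lambda^{2k+2}\int_{|y|\leq1}\|\chi\nu_y\|_{H^{-k-1}(\RR)}^2\,dy\lesssim\lambda^{d+2k+1}\|f_\mu\|_{\mL^2(\Omega)}^2.\qedhere
\end{equation*}
\end{proof}

\paragraph{Recovery of the missing frequencies.}
Let $0<r\leq1$, $\kappa\geq1$, and $\lambda=\kappa/r$, and let $\omega$ be uniform on $B(\lambda e_d,\lambda/8)$. Fix $l\geq1$. For each $g$ with $|g|\leq\kappa/8$, the vector $l\omega+g/(\sqrt2r)$ is uniform on a ball of radius $l\lambda/8$ contained in $B(l\lambda e_d,l\lambda/4)$. Also, $\PP(|g|>\kappa/8)\lesssim\kappa^{-2M}$. Lemma~\ref{lem:visible} therefore gives
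\begin{equation*}
\EE_\omega E_r(\eta\nu;l\omega)\lesssim(l\lambda)^{2k+1}\|f_\mu\|_{\mL^2(\Omega)}^2+\kappa^{-2M}.
\end{equation*}
The measure $\eta\nu$ has at most $n$ atoms. Averaging \eqref{eq:shift} over $\omega$ and using Jensen's inequality, we obtain
\begin{equation}\label{eq:domain-L1}
\begin{aligned}
\|(\eta\nu)*G_r\|_{\mL^1}&\lesssim\sum_{p=1}^n\Big(\frac{n^{2k+2}}{p^{2k+3}}\,\lambda^{2k+1}\|f_\mu\|_{\mL^2(\Omega)}^2+\frac n{p^2}\,\kappa^{-2M}\Big)^{\frac12}\\
&\lesssim n^{k+1}(\kappa/r)^{k+\frac12}\|f_\mu\|_{\mL^2(\Omega)}+n\kappa^{-M}.
\end{aligned}
\end{equation}

Fix $Q\geq0$ and $M=\max\{8,1/\varepsilon\}$, and put $D:=n^{k+1+\varepsilon(k+\frac12)}\|f_\mu\|_{\mL^2(\Omega)}$. For $0\leq q\leq Q$, apply \eqref{eq:domain-L1} with $r=2^{-q}$ and $\kappa=n^\varepsilon2^{(Q-q)/4}$. Then \eqref{eq:chain} gives
\begin{equation*}
\|\eta\nu\|_\BL\lesssim\sum_{q=0}^Q\Big(D\,2^{q(k-\frac12)}2^{\frac14(Q-q)(k+\frac12)}+2^{-q}2^{-2(Q-q)}\Big)+2^{-Q}\lesssim D\,2^{Q(k-\frac12)}+2^{-Q},
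\end{equation*}
where we used $\frac14(k+\frac12)<k-\frac12$. Since also $\|\eta\nu\|_\BL\lesssim1$, \eqref{eq:balance} shows that $\|\eta\nu\|_\BL\lesssim D^{\frac2{2k+1}}$. This proves \eqref{eq:domain}.\qed

\subsubsection{Lower bound}

We approximate a smooth ridge function in several nearby directions and take a finite difference over the directions. Choose local coordinates as above, now with the cylinder contained in $U$. Fix a nonzero, nonnegative $\phi\in C_c^\infty((-1,1))$, and for $0<h\leq1$ define
\begin{equation*}
\Phi:=\phi*\sigma_k\in C^\infty(\RR),\qquad\Phi_h(t):=h\sum_{j\in\mathbb Z}\phi(jh)\,\sigma_k(t-jh).
\end{equation*}
For $t$ in a bounded set, the function $u\mapsto\phi(u)\sigma_k(t-u)$ is continuous and compactly supported, and its derivative of order $k+1$ is a measure of uniformly bounded variation norm. Its Fourier transform is thus $O(|\tau|^{-k-1})$. Poisson summation gives $|\Phi_h-\Phi|\lesssim h^{k+1}$ on bounded sets.

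Fix $\varepsilon>0$. For large $n$, set $P=\lceil(k+1)/\varepsilon\rceil$, $\delta=n^{-\varepsilon}$, $h=3(P+1)/n$, and
\begin{equation*}
f(y,s):=\sum_{l=0}^P(-1)^l\binom Pl\,\Phi_h(s-l\delta y_1).
\end{equation*}
Here we use $d\geq2$. With $\Phi$ in place of $\Phi_h$, this sum is a finite difference of order $P$ with step $\delta y_1$. As $\Omega$ is bounded,
\begin{equation*}
\|f\|_{\mL^2(\Omega)}\lesssim\delta^P+h^{k+1}\lesssim n^{-k-1}.
\end{equation*}

We have $f=f_\mu$, where $\mu$ has the atoms $\theta_{l,j}=\theta(l\delta e_1+jhe_d)$, for $0\leq l\leq P$ and $|jh|<1$, with coefficients
\begin{equation*}
(-1)^l\binom Pl\,h\,\phi(jh)\,\alpha(\theta_{l,j})^{-k}.
\end{equation*}
There are at most $n$ atoms. Each lies in $\mathcal A$, because its hyperplane contains the point $(y,s)=(0,jh)$ of $U$.

On $\{|z|\leq2\}$, the map $\theta(z)$ is bi-Lipschitz and takes values in a compact subset of the hemisphere $\{\alpha>0\}$. Hence $\|\mu\|_\TV\eqsim1$, and the atoms stay at a distance $\gtrsim1$ from all their antipodes. Atoms with the same $l$ have the same sign, while atoms with different $l$ are $\gtrsim\delta$ apart. By \eqref{eq:sep}, $\|\mu\|_W\gtrsim n^{-\varepsilon}$.

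If \eqref{eq:domain} holds with $n^b$ in place of $n^{\frac{2k+2}{2k+1}+\varepsilon}$, these measures give
\begin{equation*}
n^{-\varepsilon}\lesssim n^{\,b-\frac{2k+2}{2k+1}}
\end{equation*}
for all large $n$. Since $\varepsilon>0$ is arbitrary, $b\geq\frac{2k+2}{2k+1}$.\qed

\begin{thebibliography}{99}\small

\bibitem{akiyama2021} S.~Akiyama and T.~Suzuki. On learnability via gradient method for two-layer ReLU neural networks in teacher-student setting. In \emph{ICML}, 2021.

\bibitem{alon2009} N.~Alon. Perturbed identity matrices have high rank: proof and applications. \emph{Combin. Probab. Comput.}, 18, 2009.

\bibitem{awasthi2021} P.~Awasthi, A.~Tang, and A.~Vijayaraghavan. Efficient algorithms for learning depth-2 neural networks with general ReLU activations. In \emph{NeurIPS}, 2021.

\bibitem{bakshi2019} A.~Bakshi, R.~Jayaram, and D.~P.~Woodruff. Learning two layer rectified neural networks in polynomial time. In \emph{COLT}, 2019.

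\bibitem{barron1991} A.~R.~Barron and T.~M.~Cover. Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory}, 37, 1991.

\bibitem{bobkov2021} S.~G.~Bobkov and M.~Ledoux. A simple Fourier analytic proof of the AKT optimal matching theorem. \emph{Ann. Appl. Probab.}, 31, 2021.

\bibitem{chen2023} S.~Chen, Z.~Dou, S.~Goel, A.~Klivans, and R.~Meka. Learning narrow one-hidden-layer ReLU networks. In \emph{COLT}, 2023.

\bibitem{dk2024} I.~Diakonikolas and D.~M.~Kane. Efficiently learning one-hidden-layer ReLU networks via Schur polynomials. In \emph{COLT}, 2024.

\bibitem{dkkz2020} I.~Diakonikolas, D.~M.~Kane, V.~Kontonis, and N.~Zarifis. Algorithms and SQ lower bounds for PAC learning one-hidden-layer ReLU networks. In \emph{COLT}, 2020.

\bibitem{doss2023} N.~Doss, Y.~Wu, P.~Yang, and H.~H.~Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. \emph{Ann. Statist.}, 51, 2023.

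\bibitem{elbrachter2019} D.~Elbr\"achter, J.~Berner, and P.~Grohs. How degenerate is the parametrization of neural networks with the ReLU activation function? In \emph{NeurIPS}, 2019.

\bibitem{ge2018} R.~Ge, J.~D.~Lee, and T.~Ma. Learning one-hidden-layer neural networks with landscape design. In \emph{ICLR}, 2018.

\bibitem{heinrich2018} P.~Heinrich and J.~Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Ann. Statist.}, 46, 2018.

\bibitem{khare2021} A.~Khare. Sharp nonzero lower bounds for the Schur product theorem. \emph{Proc. Amer. Math. Soc.}, 149, 2021.

\bibitem{li2000} J.~Q.~Li and A.~R.~Barron. Mixture density estimation. In \emph{NIPS}, 1999.

\bibitem{liu2026} Y.~Liu, T.~Mao, and J.~Xu. Geometry-dependent approximation and stability properties of shallow ReLU$^k$ networks on bounded Euclidean domains. arXiv:2611.13952, 2026.

\bibitem{nguyen2013} X.~Nguyen. Convergence of latent mixing measures in finite and infinite mixture models. \emph{Ann. Statist.}, 41, 2013.

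\bibitem{odonnell2014} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{petersen2021} P.~Petersen, M.~Raslan, and F.~Voigtlaender. Topological properties of the set of functions generated by neural networks of fixed size. \emph{Found. Comput. Math.}, 21, 2021.

\bibitem{quinto1993} E.~T.~Quinto. Singularities of the X-ray transform and limited data tomography in $\RR^2$ and $\RR^3$. \emph{SIAM J. Math. Anal.}, 24, 1993.

\bibitem{song2026} Z.~Song. Tight worst-case bounds for the smallest eigenvalue of ReLU NTK Gram matrices. Preprint, 2026.

\bibitem{vayer2023} T.~Vayer and R.~Gribonval. Controlling Wasserstein distances by kernel norms with application to compressive statistical learning. \emph{J. Mach. Learn. Res.}, 24, 2023.

\bibitem{vybiral2020} J.~Vyb\'iral. A variant of Schur's product theorem and its applications. \emph{Adv. Math.}, 368, 2020.

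\bibitem{weed2019} J.~Weed and F.~Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. \emph{Bernoulli}, 25, 2019.

\bibitem{wu2020} Y.~Wu and P.~Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.}, 48, 2020.

\bibitem{zhong2017} K.~Zhong, Z.~Song, P.~Jain, P.~L.~Bartlett, and I.~S.~Dhillon. Recovery guarantees for one-hidden-layer neural networks. In \emph{ICML}, 2017.

\bibitem{zhouge2024} M.~Zhou and R.~Ge. How does gradient descent learn features: a local analysis for regularized two-layer neural networks. In \emph{NeurIPS}, 2024.

\bibitem{zhou2021} M.~Zhou, R.~Ge, and C.~Jin. A local convergence theory for mildly over-parameterized two-layer neural network. In \emph{COLT}, 2021.

\end{thebibliography}

\end{document}
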